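# Robust Phase Retrieval up to the Information-Theoretic Limit via Perturbed Expander Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase retrieval (PR) asks for a signal of length $n$ given the magnitudes of $m$ linear measurements. If $s$ magnitudes may be replaced by arbitrary values, recovering every signal requires about $2n+2s$ real or $4n+2s$ complex measurements. For $s$ at most proportional to $n$, we reach these limits to within $\epsilon n$ by a polynomial-time algorithm whose error is a dimension-free multiple of the noise. The measuring matrix is designed: it is an expander code plus a small Gaussian perturbation.

The construction also works below the limit. Without outliers, $(1+1/r+\epsilon)n$ real measurements suffice to decode every signal stably to a list of $2^{r-1}$ candidates, and the ratio $1+1/r$ is optimal. For a fixed signal, with small noise and no outliers, our decoder initializes smooth amplitude flow (SAF) of large constant order. SAF then converges geometrically to the noise level, with high probability, from $(1+\epsilon)n$ real or $(2+\epsilon)n$ complex measurements. All constants are independent of $n$, but they are very large.

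## 1 Introduction

Detectors in crystallography and optics record the strength of a wave and lose its phase. Their readings are noisy, and some may be entirely wrong. The corresponding problem is to find $x\in\mathbb K^n$, where $\mathbb K=\mathbb R$ or $\mathbb C$, from
$$b=|Ax|+\text{noise}+\text{outliers}.$$
Here $A\in\mathbb K^{m\times n}$, the modulus is entrywise, and at most $s$ entries are outliers. Both kinds of error may depend on $A$ and $x$. Put $\beta=1$ in the real case and $\beta=2$ in the complex case. Throughout,
$$m=\lceil\delta n\rceil,\qquad s=\lfloor\alpha n\rfloor,$$
with $\delta>0$ and $\alpha\ge0$ fixed.

Determining all signals up to a global phase requires $2n-1$ exact real measurements [2,3], or $4n-O(\log n)$ complex ones [5]. Generic frames with $2n-1$ and $4n-4$ vectors suffice [2,4]. Each outlier costs two further measurements, so the information-theoretic limit is
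$$\delta=2\beta+2\alpha .$$
We ask whether an efficient and stable algorithm can reach this limit, and what it can do below it.

### 1.1 Prior art

Real Gaussian frames are uniformly stable for every $\delta>2$ [3] and exponentially unstable at $m=2n-1$ [6]. The stability theorem supplies no efficient decoder. PhaseLift stably recovers all signals from $Cn$ Gaussian measurements, with $C$ sufficiently large [7]. Convex and nonconvex methods that tolerate a constant fraction of outliers also assume sufficiently large oversampling [8–10].

Among designed measurements, polarization uses expanders and is stable with $O(n\log n)$ measurements [11]. Bodmann and Hammen use $6n-3$ complex measurements, with error bounds that depend on the dimension [12].

A single signal can be recovered from fewer measurements. Luo and Wang [1] introduced SAF and observed recovery near $\delta=1.8$ in the real Gaussian model and $\delta=2.8$ in the complex one. Their theorem requires a large $\delta$, and they ask for a theory of SAF below the limit. Message passing attains any fixed accuracy above $\delta\approx1.13$ in the real Gaussian model [13], and spatial coupling attains Bayes-optimal error for random signals and noise [14]. Lattice reduction needs only $n+1$ real measurements but assumes exponentially small noise [15]. These results do not give dimension-free guarantees for all signals at once.

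### 1.2 This work

We construct a random measuring matrix and prove three results.

1. For every $\delta>2\beta+2\alpha$, all signals are recovered in polynomial time, with a dimension-free stability constant, despite $s$ arbitrary outliers. No matrix allows this when $\delta<2\beta+2\alpha$.
2. In an explicit range of smaller ratios, all signals consistent with the data are located near a subspace of bounded dimension. For real data without outliers we obtain a finite list, at the optimal ratio for its length.
3. Without outliers and under small noise, SAF of large constant order converges from our initializer. This holds for a fixed signal when $\delta>\beta$, and for all signals when $\delta>2\beta$.

The structured part of the matrix can be decoded to a short list of rough estimates when $\delta>(\sqrt\beta+\sqrt\alpha)^2$. Its Gaussian perturbation has the uniqueness properties of a generic matrix. Rough decoding can be repeated at finer and finer scales, so the perturbation causes no error floor. Finally,
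$$(\sqrt\beta+\sqrt\alpha)^2\le2\beta+2\alpha, \tag{1}$$
so decoding is available throughout the range above the limit.

Several ideas come from coding theory. The expander layout is due to Alon, Edmonds and Luby [16]. Guruswami and Indyk [17] reached an optimal unique-decoding radius at low rates by list decoding a concatenated code. Lists confined to a subspace appear in [18], and expander codes over finite alphabets are list decoded by regularity methods in [19,20]. Our spectral step adapts the local-to-global argument of [21], and our truncation step follows [22].

Section 2 describes the matrix and the algorithms. Section 3 states the guarantees and derives them from three lemmas, which are proved in the appendices.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma_{\min}(X)=\min_{\|c\|=1}\|Xc\|$. The distance up to phase is $\operatorname{dist}(x,z)=\min_{\phi\in\mathbb K,|\phi|=1}\|\phi x-z\|$. The ordinary distance to a set is $d(y,S)$, taken in the Frobenius norm for matrices. The norm of $y$ after its $s$ largest entries in modulus are deleted is $\|y\|_{(s)}$, and
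$$R(z)=\big\||Az|-b\big\|_{(s)}$$
is the trimmed residual. We assume $b\ge0$, since replacing negative entries by zero only lowers $R$.

Codimensions are real. Constants $c,C>0$ may change from line to line and depend only on $\delta,\alpha$ and, where present, $r$. Costs count operations on real numbers, with a singular value decomposition of order $n$ counted as $O(n^3)$.

## 2 Perturbed expander frames

### 2.1 The measuring matrix

Assume
$$\delta>(\sqrt\beta+\sqrt\alpha)^2. \tag{2}$$
The parameters are chosen in three stages. First set
$$\tau=\sqrt{\beta/\delta},\quad \varepsilon=\frac{1-\tau-\sqrt{\alpha/\delta}}9,\quad p=\lceil4/\varepsilon\rceil,\quad q=\lceil4p/\varepsilon\rceil,\quad D=\sqrt{8/\varepsilon}.$$
Next take a small constant $t\in(0,1)$, fixed in the proof of Lemma 1, and set
$$L=\lceil(3D/t^2)^{\beta q}\rceil,\qquad\theta=t/(2L^2),\qquad\zeta=t^2/D .$$
Last, take a sufficiently large constant integer $\Delta\ge16\theta^{-4}$, and set
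$$n_0=\lceil(\tau+\varepsilon)q\Delta\rceil,\quad m_0=\lfloor\beta q\Delta/\tau\rfloor,\quad s_0=\lfloor(1-\tau-\varepsilon)m_0\rfloor,\quad N=\lfloor m/m_0\rfloor .$$
Since $mn_0/m_0\ge(1+\varepsilon/\tau)n$ and $\tau<1$, we have $Nn_0\ge(1+\varepsilon)n$ for large $n$.

Take a $\Delta$-regular bipartite Ramanujan multigraph with $N$ left vertices $u$ and $N$ right vertices $v$ [23]. Its normalized biadjacency matrix $P$ satisfies
$$\|P-\mathbf 1\mathbf 1^{\mathsf T}/N\|\le2/\sqrt\Delta\le\theta^2/2. \tag{3}$$
Order the edges at every vertex. We use three matrices.

- $U=H(H^*H)^{-1/2}$, where $H\in\mathbb K^{Nn_0\times n}$ is standard Gaussian. It has one block $U_u$ of $n_0$ rows for each left vertex.
- $F\in\mathbb K^{q\Delta\times n_0}$, which has one block $F_e$ of $q$ rows for each edge position at a left vertex.
- $B\in\mathbb K^{m_0\times q\Delta}$.

The matrices $F$ and $B$ have norm at most one, are independent of $n$, and satisfy Properties 2–4 in Appendix A. Appendix B shows that scaled Gaussian samples qualify.

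For $h\in\mathbb K^n$, put $y_u=U_uh$ and write $F_ey_u$ on each edge $e$ at $u$. Let $w_v\in\mathbb K^{q\Delta}$ collect the vectors on the edges at $v$. Define $Mh=(Bw_v)_v$, padded with zeros to length $m$. Then $\|M\|\le1$. The measuring matrix is
$$A=M+\frac{\zeta}{6\sqrt m}\,G, \tag{4}$$
where $G$ is an independent standard Gaussian matrix. With probability at least $1-e^{-cn}$ we have $\|G\|\le3\sqrt m$, and hence
$$\|A-M\|\le\zeta/2,\qquad\|A\|\le2. \tag{5}$$
We work on this event. In particular, $R$ is $2$-Lipschitz.

### 2.2 Algorithm

For a finite set $\mathcal Y$, choose $k-1$ of its elements in turn, each as far as possible from the span of the earlier ones. Call their span $\mathrm{Gr}_k(\mathcal Y)$, with $\mathrm{Gr}_k(\emptyset)=\{0\}$.

The basic routine seeks a correction $h$ with $\|h\|\le\rho$ and $|Mh+o|\approx b$, for an arbitrary offset $o\in\mathbb K^m$. Nets of a ball lie inside it and have the usual volumetric size. The constant $C_3$ is specified in the proof of Lemma 1.

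**Algorithm 1: Contract$(o,b,\rho)$.**

1. Multiply $o$ and $b$ by $\sqrt N/\rho$, and split them into blocks $o_v,b_v$.
2. For each right vertex $v$, let $\mathcal Y_v$ consist of the points $w$ in a $t^2$-net of the $D$-ball of $\mathbb K^{q\Delta}$ with
$$\big\||Bw+o_v|-b_v\big\|_{(s_0)}\le2t^2 .$$
Put $W_v=\mathrm{Gr}_p(\mathcal Y_v)$, and let $\mathcal L_v$ be a $t^2$-net of its $D$-ball. For each edge $e$ at $v$, let $W_e\subset\mathbb K^q$ be the coordinate projection of $W_v$.
3. For each left vertex $u$, let $\mathcal Y_u$ consist of the points $y$ in a $(t/\sqrt\Delta)$-net of the $D$-ball of $\mathbb K^{n_0}$ with $d(F_ey,W_e)\le2t/\sqrt\Delta$ on at least $(\tau+2\varepsilon)\Delta$ edges at $u$. Let $\mathcal L_u$ be a $t$-net of the $D$-ball of $\mathrm{Gr}_q(\mathcal Y_u)$. Pad all lists $\mathcal L_u,\mathcal L_v$ to length $L$ by repetition.
4. Say that $y\in\mathcal L_u$ and $w\in\mathcal L_v$ *agree* on $e=uv$ if $\|F_ey-w_e\|\le C_3t/\sqrt\Delta$. Let $K_{ll'}(u,v)$ be $1/\Delta$ times the number of edges $uv$ on which entry $l$ of $\mathcal L_u$ agrees with entry $l'$ of $\mathcal L_v$. Let $\mathcal V\subset\mathbb R^N$ be the span of the left singular vectors of all $K_{ll'}$ with singular value at least $\theta$.
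5. Enumerate the $L$-tuples $(\hat g_1,\dots,\hat g_L)$ from a $\theta\sqrt N$-net of the $\sqrt N$-ball of $\mathcal V$. For each tuple and each $u$, let $\hat y_u$ be entry $l$ of $\mathcal L_u$ for some $l$ with $\hat g_l(u)\ge\tau+\frac72\varepsilon$, or zero if there is no such $l$. Output $(\rho/\sqrt N)U^*\hat y$ for every tuple.

Let $\kappa<1$ be the contraction factor in Lemma 1. For a constant $\omega\in(0,1)$, **Refine$(z,\rho,\omega)$** starts with the list $\{z\}$. For $i=0,1,\dots$, as long as $\kappa^i>\omega$, it replaces each listed point $z'$ by the points $z'+\text{Contract}(Az',b,\kappa^i\rho)$.

**Algorithm 2: Recovery.** Let $C_0\ge1$ be the constant in Lemma 2(iii). Put $z_0=0$ and $\eta_j=2^{-j}\|b\|$. For $j=0,\dots,T-1$, let $z_{j+1}$ minimize $R$ over
$$\{z_j\}\cup\text{Refine}\big(z_j,\ 2C_0\eta_j,\ 1/(16C_0)\big).$$

Without outliers, one may stop after a constant number of rounds and continue with the cheaper SAF steps $z\mapsto z-\mu\nabla\ell(z)$, where
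$$\ell(z)=\frac12\sum_{i=1}^m\Big(\big(|(Az)_i|^k+b_i^k\big)^{1/k}-2^{1/k}b_i\Big)^2. \tag{6}$$
Up to normalization, this is the loss of [1] with $\gamma=1$ and smoothing order $k$.

## 3 Theoretical guarantees for global recovery

In this section $n$ is sufficiently large and $A$ is the matrix (4).

**Theorem 1.** *Let $\delta>2\beta+2\alpha$. With probability at least $1-e^{-cn}$, Algorithm 2 satisfies*
$$\operatorname{dist}(z_T,x)\le C\Big(\big\||Ax|-b\big\|_{(s)}+2^{-T}\|b\|\Big) \tag{7}$$
*simultaneously for all $x\in\mathbb K^n$, all $b\ge0$ and all $T$. Each round costs $O(n^3)$.*

*If $\delta<2\beta+2\alpha$, no $m\times n$ matrix determines all signals up to phase in the presence of $s$ outliers, even without noise.*

The first term in (7) is at most the norm of the noise, which the algorithm need not know. The size of the outliers affects only the number of rounds, and it does so logarithmically. Thus every outlier fraction below $1/2-\beta/\delta$ can be corrected efficiently, and no larger fraction can be corrected at all.

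**Theorem 2.** *Let $r\ge1$ be an integer and let*
$$\delta>\max\big\{(1+1/r)(\beta+\alpha),\ (\sqrt\beta+\sqrt\alpha)^2\big\}.$$
*With probability at least $1-e^{-cn}$, the following hold for all inputs $b\ge0$ and $0<\eta\le\|b\|$.*

*(a) In $O(n^3(\|b\|/\eta)^{\beta r})$ operations one can find a subspace $W$ of dimension at most $r$ such that $d(x,W)\le C\eta$ whenever $R(x)\le\eta$.*

*(b) If $\mathbb K=\mathbb R$ and $\alpha=0$, then in $O(n^3\log(2\|b\|/\eta))$ operations one can find at most $2^{r-1}$ vectors such that every $x$ with $R(x)\le\eta$ is within $C\eta$ of one of them, up to sign.*

*Conversely, if $\delta<1+1/r$, then for every real $m\times n$ matrix some data vector has at least $2^r$ exact solutions up to sign.*

In particular, for $r\ge2$ and $1+1/r<\delta<1+1/(r-1)$, the list in (b) has the smallest possible length.

**Theorem 3.** *Let $\alpha=0$ and $\delta>\beta$. There are an even order $k$, a step size $\mu$, an integer $T_0$ and a rate $\nu\in(0,1)$, depending only on $\delta$, with the following property. For each fixed $x\ne0$, with probability at least $1-e^{-cn}$, (7) holds for all $b\ge0$ and all $T$. Moreover, whenever $\|b-|Ax|\|\le c\|x\|$, the SAF iterates $z^{(j)}$ started at $z_{T_0}$ obey*
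$$\operatorname{dist}(z^{(j)},x)\le(1-\nu)^j\|x\|+C\,\big\|b-|Ax|\big\|,\qquad j\ge0 .$$
*If $\delta>2\beta$, this holds simultaneously for all $x\ne0$.*

The proofs rest on three lemmas. The first gives a contraction, the second limits how far apart good fits can be, and the third turns stability into a basin for SAF.

**Lemma 1.** *Assume (2). There is a constant $\kappa<1$ such that the following hold with probability at least $1-e^{-cn}$, for all inputs. Algorithm 1 outputs $O(1)$ vectors in $O(n^3)$ operations, and every $h$ with*
$$\|h\|\le\rho,\qquad\big\||Mh+o|-b\big\|_{(s)}\le\zeta\rho$$
*is within $\kappa\rho$ of one of them. For fixed $\omega$, Refine$(z,\rho,\omega)$ also outputs $O(1)$ vectors in $O(n^3)$ operations. Every $x$ with $\|x-z\|\le\rho$ and $R(x)\le\zeta\omega\rho/2$ is within $\omega\rho$ of one of them.*

**Lemma 2.** *Assume (2). Each of the following holds with probability at least $1-e^{-cn}$, simultaneously for all $b\ge0$.*

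*(i) For fixed $0\le\alpha'<\delta-1$, we have $\|Ax\|_{(\lfloor\alpha'n\rfloor)}\ge c\|x\|$ for all $x$. Here the constants also depend on $\alpha'$.*

*(ii) If $\delta>(1+1/r)(\beta+\alpha)$, then $\sigma_{\min}[x_0,\dots,x_r]\le C\max_jR(x_j)$ for all $x_0,\dots,x_r$.*

*(iii) If $\delta>2\beta+2\alpha$, then $\operatorname{dist}(y,z)\le C_0(R(y)+R(z))$ for all $y,z$. If $\alpha=0$, $\delta>\beta$ and $x\neq0$ is fixed, the same holds whenever $x\in\operatorname{span}\{y,z\}$.*

*(iv) If $\mathbb K=\mathbb R$, $\alpha=0$ and $\delta>1+1/r$, then among any $2^{r-1}+1$ vectors with $R\le\eta$, two are within $C\eta$ up to sign.*

**Lemma 3.** *Let $A$ be any matrix with $\|A\|\le2$, let $x\ne0$, and let $0<c_0\le1$. Suppose that*
$$\big\||Ay|-|Az|\big\|\ge c_0\operatorname{dist}(y,z)\quad\text{whenever }x\in\operatorname{span}\{y,z\}.$$
*Put $a=c_0^2/450$, $\mu=a/16$ and $\nu=a^2/32$, and let $k\ge900/c_0^2$ be even. If $\operatorname{dist}(z,x)\le c_0\|x\|/(4k)$, then*
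$$\operatorname{dist}(z-\mu\nabla\ell(z),x)\le(1-\nu)\operatorname{dist}(z,x)+C_k\big\|b-|Ax|\big\|,$$
*where $C_k$ depends only on $k$.*

**Proof of Theorem 1.** Condition (2) follows from (1). We have $R(z_0)\le\eta_0$. Suppose that $R(z_j)\le\eta_j$ and $R(x)\le\zeta\eta_j/16$. By Lemma 2(iii), after changing the phase of $x$,
$$\|x-z_j\|\le2C_0\eta_j .$$
Lemma 1 then supplies a listed point within $\eta_j/8$ of $x$. Its residual is at most $R(x)+\eta_j/4\le\eta_{j+1}$, so $R(z_{j+1})\le\eta_{j+1}$.

This induction continues until $\eta_j<16R(x)/\zeta$, and the residuals never increase. Therefore
$$R(z_T)\le\max\{\eta_T,\ 16R(x)/\zeta\}.$$
Lemma 2(iii) now gives (7).

For the converse, the first $\max\{m-2s,0\}$ rows are too few for phase retrieval, by the bounds $2n-1$ and $4n-O(\log n)$ of [2,5]. Hence some $x,z$ with $\operatorname{dist}(x,z)>0$ have equal magnitudes on these rows. Split the other rows into two sets of size at most $s$. Let $b$ equal $|Az|$ on the first set and $|Ax|$ everywhere else. Then $R(x)=R(z)=0$. ∎

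**Proof of Theorem 2.** Put $\eta_j=2^{-j}\|b\|$ and $\mathcal X_j=\{x:R(x)\le\eta_j\}$. Let $C_*>1/\zeta$ be a large constant. By Lemma 2(i), every $x\in\mathcal X_0$ has $\|x\|\le C_*\|b\|$.

For (a), we maintain a subspace $W_j$ of dimension at most $r$ that is within $C_*\eta_j$ of every point of $\mathcal X_j$. Start with $W_0=\{0\}$.

Given $W_j$, take an $\eta_j$-net of its ball of radius $C_*\|b\|$. The net has $O(2^{j\beta r})$ points. At each of them run Refine with
$$\rho=(C_*+1)\eta_j,\qquad\omega=1/(\zeta(C_*+1)).$$
Keep the outputs with $R\le3\eta_j/\zeta$, and call this set $\mathcal Y$. By Lemma 1 and the Lipschitz bound on $R$, every point of $\mathcal X_{j+1}$ is within $\eta_j/\zeta$ of $\mathcal Y$.

Put $W_{j+1}=\mathrm{Gr}_{r+1}(\mathcal Y)$. Lemma 2(ii) and Lemma 4 in Appendix A show that $\mathcal Y$ lies within $C\eta_j/\zeta$ of $W_{j+1}$, with $C$ independent of $C_*$. So the induction closes if $C_*\ge2(C+1)/\zeta$. Stop at the last $j$ with $\eta_j\ge\eta$, and sum the costs.

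For (b), maintain a list in place of $W_j$, starting with $\{0\}$ and measuring distances up to sign. Run Refine only at the listed points. As the next list, take a maximal subset of $\mathcal Y$ whose mutual distances exceed $C\eta_j/\zeta$. For a suitable $C$ independent of $C_*$, Lemma 2(iv) bounds its size by $2^{r-1}$. The same induction applies, and each round now costs $O(n^3)$.

For the converse we may assume that the matrix is injective, since otherwise $b=0$ has infinitely many solutions. Divide its rows into $r+1$ nearly equal groups. The complement of each group has fewer than $n$ rows, so there are nonzero $x_0,\dots,x_r$ whose images are supported on the respective groups. These vectors are independent, and all the sums $\sum_j\pm x_j$ have the same magnitudes. ∎

**Proof of Theorem 3.** The proof of (7) applies Lemma 2(iii) only to pairs containing $x$, so it remains valid. Taking $b=|Ay|$ in Lemma 2(iii) gives the hypothesis of Lemma 3 with $c_0=1/C_0$. By (7), a constant $T_0$ puts $z_{T_0}$ in the ball of Lemma 3, provided $\|b-|Ax|\|\le c\|x\|$ with $c$ small. After decreasing $c$, the inequality of Lemma 3 keeps the iterates in that ball. Iterating it proves the bound. For $\delta>2\beta$, use the uniform part of Lemma 2(iii). ∎

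## 4 Conclusion

For designed measurements, requiring polynomial time and dimension-free stability does not change the asymptotic number of measurements needed to recover all signals, at any proportion of outliers. Without outliers, the same construction gives optimal real lists below the limit and lets SAF operate at every ratio above $\beta$ for a fixed signal.

The exhaustive searches have constant size, but that size is far too large for practice. Our results also do not explain the experiments in [1], which use a purely Gaussian matrix and $k=4$. It remains open whether condition (2) can be removed from Theorem 2 when $r\ge2$.

## Appendix A. Supporting lemmas for Section 3

The component matrices have four properties, proved in Appendix B. The constants in these inequalities depend only on $\delta$ and $\alpha$, and **not on $t$ or $\Delta$**.

**Property 1.** With probability at least $1-e^{-cn}$, we have $\sum_{u\notin S}\|U_uh\|^2\ge c_1^2\|h\|^2$ for all $h$ and all $S$ with $|S|\le\varepsilon N/4$. Here $0<c_1<1$.

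**Property 2.** If $|I|\ge(\tau+2\varepsilon)\Delta$, then $\sum_{e\in I}\|F_ey\|^2\ge c^2\|y\|^2$ for all $y$.

**Property 3.** Let $W_1,\dots,W_\Delta\subset\mathbb K^q$ be subspaces of dimension at most $p$. Suppose each of $y_1,\dots,y_q$ satisfies $d(F_ey_j,W_e)\le\xi/\sqrt\Delta$ for at least $(\tau+2\varepsilon)\Delta$ indices $e$. Then $\sigma_{\min}[y_1,\dots,y_q]\le C\xi$.

**Property 4.** Let $o\in\mathbb K^{m_0}$ and $b\in\mathbb R_+^{m_0}$. If $\||Bw_j+o|-b\|_{(s_0)}\le\xi$ for $j=1,\dots,p$, then $\sigma_{\min}[w_1,\dots,w_p]\le C\xi$.

We first establish three tools.

**Lemma 4.** *A finite nonempty set $\mathcal Y$ contains $y_1,\dots,y_k$ with*
$$\max_{y\in\mathcal Y}d(y,\mathrm{Gr}_k(\mathcal Y))\le2^k\sigma_{\min}[y_1,\dots,y_k].$$

*Proof.* Run the greedy selection for $k$ steps, and let $d_1\ge\dots\ge d_k$ be the successive distances. The left side is $d_k$, which we may assume positive. Gram–Schmidt gives $[y_1,\dots,y_k]=Q\operatorname{diag}(d_i)V$, where $Q$ has orthonormal columns and $V$ is unit upper triangular. The greedy rule gives $|V_{ij}|\le1$. By back substitution, all absolute row and column sums of $V^{-1}$ are at most $2^{k-1}$. Hence $\|V^{-1}\|\le2^{k-1}$, and the claim follows. ∎

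**Lemma 5.** *If $0\le K\le P$ entrywise, then $K$ has at most $4\theta^{-4}$ singular values that are at least $\theta$.*

*Proof.* Suppose there are $k\ge1$ such values. Let $a_u,c_v\in\mathbb R^k$ be the rows of the corresponding matrices of left and right singular vectors. Then
$$\theta k\le\sum_{u,v}K_{uv}\langle a_u,c_v\rangle\le\sum_{u,v}P_{uv}|\langle a_u,c_v\rangle| .$$
Put $X_u=a_ua_u^{\mathsf T}/\|a_u\|$ and $Y_v=c_vc_v^{\mathsf T}/\|c_v\|$, with value zero at a zero row. We have $\sum\|X_u\|_F^2=\sum\|Y_v\|_F^2=k$ and $\sum P_{uv}\|a_u\|\|c_v\|\le k$. Cauchy–Schwarz and (3) give
$$\theta^2k\le\sum_{u,v}P_{uv}\langle X_u,Y_v\rangle\le\frac{\theta^2k}2+\frac1N\Big\|\sum_uX_u\Big\|_F\Big\|\sum_vY_v\Big\|_F .$$
Moreover, $\|\sum X_u\|_F^2\le\sum_{u,u'}|\langle a_u,a_{u'}\rangle|\le N\sqrt k$, and likewise for $Y$. Thus $\theta^2k/2\le\sqrt k$. ∎

**Lemma 6.** *Fix integers $p',q'$, numbers $\epsilon>0$ and $\Lambda\ge1$, and a finite family $\mathcal E$ of nonempty real algebraic subsets of $\mathbb K^{q'\times p'}$. There are $c>0$ and $J_0$, depending only on these data, such that the following holds for $J\ge J_0$ and $n'\ge p'$.*

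*Let $H$ have blocks $H_1,\dots,H_J\in\mathbb K^{q'\times n'}$, with $H-\mathbb EH$ standard Gaussian. Outside an event of probability $e^{-J}$, if $\|H\|\le\Lambda\sqrt J$, then*
$$\sum_{j=1}^Jd(H_jX,E_j)^2\ge c^2J\,\sigma_{\min}(X)^2 \tag{8}$$
*for all $X\in\mathbb K^{n'\times p'}$ and all $E_1,\dots,E_J\in\mathcal E$ with*
$$\sum_j\operatorname{codim}E_j\ge\beta n'p'+\epsilon J .$$
*For the matrices $X$ whose column span contains a fixed $x\ne0$, the same statement holds with $\beta n'(p'-1)$ in place of $\beta n'p'$.*

*Proof.* Put $k=\beta p'q'$. We use the following case of [24, Theorem 1.1]. If $Z\subset\mathbb R^k$ is defined by polynomials of degree at most $g$ and has codimension $f$, then its $\xi$-neighborhood occupies at most a fraction
$$4(4kg\xi)^f\big(1+(4g+1)\xi\big)^{k-f}$$
of any unit ball. Sum this bound over a lattice covering by unit balls, weighted by a Gaussian density. For a standard Gaussian vector $Y$ with any mean, we obtain
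$$\mathbb P\{d(Y,Z)\le\xi\}\le C(k,g)\,\xi^f\qquad(\xi>0). \tag{9}$$

Let $V=\beta n'p'$, or $V=\beta n'(p'-1)$ in the second case. We may assume $V\le kJ$, since otherwise no choice of the $E_j$ is admissible.

Suppose that $\|H\|\le\Lambda\sqrt J$ and that (8) fails with $c=\xi<1$. Then $X=QS$, where $Q$ has orthonormal columns and $S$ is invertible. In the second case, take $x/\|x\|$ as the first column of $Q$. The sets $ES^{-1}$ have the same degree bounds and codimensions as the sets $E$, and
$$\sum_jd(H_jQ,E_jS^{-1})^2<\xi^2J .$$

The admissible matrices $Q$ have a Frobenius $\xi$-net, consisting of admissible matrices, of size at most $(3\sqrt{p'}/\xi)^V$. For a nearest net point $Q'$,
$$\sum_jd(H_jQ',E_jS^{-1})^2\le4\Lambda^2\xi^2J,\qquad\sum_j\|H_jQ'\|_F^2\le\Lambda^2p'J .$$
By Markov's inequality there is $K$, independent of $\xi$, such that all but $\epsilon J/(2k)$ indices satisfy both $d(H_jQ',E_jS^{-1})\le K\xi$ and $\|H_jQ'\|_F\le K$. The codimensions at these retained indices sum to at least $V+\epsilon J/2$.

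Fix a $\xi$-net $\Gamma$ of the $K$-ball in $\mathbb K^{q'\times p'}$. Let $\Gamma_E$ consist of its points within $(K+1)\xi$ of $ES^{-1}$. At every retained index, $H_jQ'$ lies within $\xi$ of $\Gamma_{E_j}$. As $S$ varies, at most $2^{|\Gamma||\mathcal E|}$ families $(\Gamma_E)_{E\in\mathcal E}$ occur. This number does not depend on $J$.

Now fix one such family, together with $Q'$, the retained indices and the $E_j$. The matrices $H_jQ'$ are independent shifted standard Gaussians. By (9), each retained condition has probability at most $K'\xi^{\operatorname{codim}E_j}$. A union bound over all these choices bounds the probability of failure by
$$2^{|\Gamma||\mathcal E|}\big(K''\xi^{\epsilon/2}\big)^J,$$
where $K'$ and $K''$ do not depend on $\xi$. Choose $\xi$ with $K''\xi^{\epsilon/2}\le e^{-2}$, and then choose $J_0$. ∎

**Proof of Lemma 1.** Steps 2 and 3 take constant time per vertex. By Lemma 5, $\dim\mathcal V\le4L^2\theta^{-4}$, so Step 5 enumerates a constant number of tuples. This proves the bounds on cost and list length.

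Assume the event of Property 1, and rescale so that $\rho=\sqrt N$. Let $y_u,w_v$ be the vectors generated by $h$ in Section 2.1. In the estimates below, constants do not depend on $t$ or $\Delta$.

*Right lists.* Call $v$ *good* if
$$\|w_v\|\le D\quad\text{and}\quad\big\||Bw_v+o_v|-b_v\big\|_{(s_0)}\le t^2 .$$
The number of blocks containing more than $s_0$ of the $s$ deleted entries is at most
$$\frac s{s_0+1}\le\frac{(\alpha/\delta)(N+1)}{1-\tau-\varepsilon}\le(1-\tau-8\varepsilon)N .$$
At most $N/D^2$ vertices have $\|w_v\|>D$. Since $\zeta=t^2/D$, at most $N/D^2$ have residual larger than $t^2$ on their undeleted entries. So at least $(\tau+7\varepsilon)N$ vertices are good.

For good $v$, the net point nearest to $w_v$ belongs to $\mathcal Y_v$. By Property 4 and Lemma 4, all of $\mathcal Y_v$ lies within $Ct^2$ of $W_v$. Hence some $\tilde w_v\in\mathcal L_v$ satisfies
$$\|\tilde w_v-w_v\|\le C_1t^2 .$$

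*Left lists.* Call an edge $e$ at a good vertex $v$ *sound* if $\|(\tilde w_v-w_v)_e\|\le t/\sqrt\Delta$, and *unsound* otherwise. Each good vertex has at most $C_1^2t^2\Delta$ unsound edges.

Call $u$ *regular* if at least $(\tau+6\varepsilon)\Delta$ of its edges lead to good vertices and at most $\varepsilon\Delta$ of these are unsound. Applying (3) to the indicator of the good vertices shows that the first condition fails for at most $t^2N/\varepsilon^2$ vertices. Counting edges shows that the second fails for at most $C_1^2t^2N/\varepsilon$.

Suppose $u$ is regular and $\|y_u\|\le D$. The net point nearest to $y_u$ passes the test of Step 3 on every sound edge, so it belongs to $\mathcal Y_u$. Property 3 and Lemma 4 give $\tilde y_u\in\mathcal L_u$ with $\|\tilde y_u-y_u\|\le C_2t$. Set
$$C_3=1+C_2/\sqrt\varepsilon .$$
Since $\|F\|\le1$, the vector $\tilde y_u$ agrees with $\tilde w_v$ on all but $\varepsilon\Delta$ of the sound edges $uv$. It therefore agrees on at least $(\tau+4\varepsilon)\Delta$ edges.

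*Selection.* Let $g_l(u)$ be the fraction of edges $uv$ at $u$ for which $v$ is good and entry $l$ of $\mathcal L_u$ agrees with $\tilde w_v$. Then
$$g_l=\sum_{l'}K_{ll'}f_{l'},$$
where $f_{l'}$ indicates the good vertices at which the chosen entry $\tilde w_v$ has index $l'$. Thus $\|g_l\|\le\sqrt N$ and $d(g_l,\mathcal V)\le L\theta\sqrt N$. One of the enumerated tuples satisfies
$$\sum_l\|\hat g_l-g_l\|^2\le L(L+1)^2\theta^2N\le t^2N .$$
Fix this tuple. Call $u$ *exceptional* if it is not regular or if $|\hat g_l(u)-g_l(u)|>\varepsilon/2$ for some $l$. There are at most $Ct^2N$ exceptional vertices.

At any other vertex, an accepted entry $y$ has $g_l(u)\ge\tau+3\varepsilon$. It agrees on at least $(\tau+2\varepsilon)\Delta$ sound edges, and on these edges $\|F_e(y-y_u)\|\le(C_3+1)t/\sqrt\Delta$. Property 2 gives $\|y-y_u\|\le Ct$. If in addition $\|y_u\|\le D$, some entry is accepted, because $\tilde y_u$ qualifies.

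*Contraction.* Let $S$ consist of the exceptional vertices and those with $\|y_u\|>D$. For small $t$,
$$|S|\le(D^{-2}+Ct^2)N\le\varepsilon N/4 .$$
For every $u$ we have shown that
$$\|\hat y_u-y_u\|\le Ct+\|y_u\|\mathbf 1_{u\in S}+D\,\mathbf 1_{u\text{ exceptional}} .$$
Since $U^*U=I$, Property 1 yields
$$\|U^*\hat y-h\|\le\|\hat y-y\|\le\Big(\sqrt{1-c_1^2}+Ct\Big)\sqrt N .$$
Fix $t$ so small that also $Ct\le c_1^2/4$. This proves the first claim with $\kappa=1-c_1^2/4$.

*Refinement.* Suppose $\|x-z'\|\le\rho'=\kappa^i\rho$, where $\kappa^i>\omega$. Put $h=x-z'$ and $o=Az'$. Then $Mh+o=Ax-(A-M)h$, so (5) gives
$$\big\||Mh+o|-b\big\|_{(s)}\le R(x)+\zeta\rho'/2\le\zeta\rho' .$$
The first claim applies, and induction on $i$ finishes the proof. ∎

**Proof of Lemma 2.** Condition on $U$. We apply Lemma 6 to the rows of $H=(6\sqrt m/\zeta)A$, with $\Lambda=12/\zeta$. All the algebraic sets below are cones, so this scaling changes only constants.

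(i) Take $p'=1$, with $E_i=\mathbb K$ on deleted rows and $E_i=\{0\}$ on the others. The codimensions sum to at least $\beta(\delta-\alpha')n$, which exceeds $\beta n$ by a fixed multiple of $m$.

(ii) Take $p'=r+1$. Let $I_i$ be the set of $j$ for which row $i$ is retained in $R(x_j)$. Put
$$E_i=\{w\in\mathbb K^{r+1}:|w_j|\text{ is the same for all }j\in I_i\}.$$
Then $\operatorname{codim}E_i\ge|I_i|-1$. The codimensions sum to at least $(r+1)(m-s)-m$, which exceeds $\beta n(r+1)$ by a fixed multiple of $m$. Let $X=[x_0,\dots,x_r]$. Moving each retained entry of $AX$ to modulus $b_i$ shows that $\sum_id((AX)_i,E_i)^2\le\sum_jR(x_j)^2$. Now apply (8).

(iii) Put $\eta=R(y)+R(z)$. Part (ii) with $r=1$ gives $\sigma_{\min}[y,z]\le C\eta$. For fixed $x$ and $\alpha=0$, the same bound follows from the second case of Lemma 6, because the codimensions sum to $m$ and $\delta>\beta$.

Assume $\|z\|\le\|y\|$. Lemma 4 gives $z=\lambda y+g$ with $\|g\|\le C\eta$. Comparing magnitudes on the rows retained in both residuals, we obtain
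$$\big||\lambda|-1\big|\,\|Ay\|_{(2s)}\le\eta+2\|g\| .$$
Part (i) with $\alpha'=2\alpha$ then gives $\operatorname{dist}(y,z)\le\big||\lambda|-1\big|\|y\|+\|g\|\le C\eta$.

(iv) By (ii) and Lemma 4, we may move the vectors by at most $C\eta$ into a common $r$-dimensional subspace $W$. Their residuals remain at most $C\eta$. Put $\alpha'=(\delta-1)/2$. After deleting at most $\lfloor\alpha'n\rfloor$ rows, every remaining residual entry of every vector is at most $C\eta/\sqrt m$.

By (i), each unit vector in $W$ has inner product at least $c/\sqrt m$, in modulus, with some remaining row. Apply Lemma 4 to the projections of these rows onto $W$. It gives $r$ rows whose restriction to $W$ has least singular value at least $c2^{-r}/\sqrt m$.

These rows admit only $2^{r-1}$ sign patterns up to a global sign. So two of the vectors share a pattern, after one is negated if necessary. Their measurements on these rows differ by at most $C\eta/\sqrt m$, and hence the vectors differ by at most $C\eta$. ∎

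**Proof of Lemma 3.** Write $g=(|u|^k+b^k)^{1/k}$. With respect to the real inner product, $\nabla\ell(z)=A^*f(Az,b)$, where
$$f(u,b)=(g-2^{1/k}b)\,g^{1-k}|u|^{k-2}u,\qquad f(0,0)=0 .$$
This function is positively homogeneous of degree one and smooth away from the origin, so it is Lipschitz. Noise therefore changes a gradient step by at most $C_k\|b-|Ax|\|$, and it suffices to treat $b=|Ax|$.

Choose the phase of $x$ so that $h=z-x$ has norm $\operatorname{dist}(z,x)$. Then $x^*h$ is real. In one coordinate write $v=(Ax)_i$, $w=(Ah)_i$, $u=v+w$ and $b=|v|$.

The derivative of $g$ with respect to $|u|$ is $(|u|/g)^{k-1}\in[0,1]$. It is at least $1/5$ when $|u|\ge(1-1/k)b$. By the mean value theorem, for $u\ne0$,
$$f=\psi\,(|u|-b)\,u/|u|,\qquad0\le\psi\le1,$$
and $\psi\ge1/25$ on the set $I=\{i:|w_i|<b_i/k\}$. In particular $|f|\le|w|$, so $\|\nabla\ell(z)\|\le4\|h\|$.

Let $\varphi$ be the angle between $u$ and $v$. Then
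$$\operatorname{Re}(\bar fw)=\psi(|u|-b)^2+\psi(|u|-b)\,b\,(1-\cos\varphi).$$
The last term can be negative only when $|u|<b$. In that case $|f|\le(2^{1/k}-1)\,b\,(|u|/b)^{k-1}\le|u|/k$. Since $|w|^2\ge2|u|b(1-\cos\varphi)$, the last term is at least $-|w|^2/(2k)$. Coordinates with $u=0$ contribute zero and lie outside $I$. Summing gives
$$\operatorname{Re}\langle\nabla\ell(z),h\rangle\ge\frac1{25}\sum_{i\in I}(|u_i|-b_i)^2-\frac2k\|h\|^2. \tag{10}$$

For $i\in I$ put $\xi_i=\operatorname{Re}(\bar v_iw_i)/b_i$. Apply the stability hypothesis to $x\pm\lambda h$, with $\lambda=4k/c_0$. Their inner product is $\|x\|^2-\lambda^2\|h\|^2\ge0$, so their distance up to phase is $2\lambda\|h\|$. Their magnitudes differ by at most $2\lambda|\xi_i|$ on $I$, and by at most $2b_i\le2k|w_i|$ elsewhere. Hence
$$2c_0\lambda\|h\|\le2\lambda\|\xi\|+4k\|h\|,$$
that is, $\|\xi\|\ge c_0\|h\|/2$.

On $I$ we have $\big||u_i|-b_i-\xi_i\big|\le|w_i|^2/b_i\le|w_i|/k$. The sum in (10) is therefore at least $(c_0/2-2/k)^2\|h\|^2\ge c_0^2\|h\|^2/9$. This gives $\operatorname{Re}\langle\nabla\ell(z),h\rangle\ge a\|h\|^2$. Finally,
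$$\|h-\mu\nabla\ell(z)\|^2\le(1-2\mu a+16\mu^2)\|h\|^2=(1-a^2/16)\|h\|^2\le(1-\nu)^2\|h\|^2 .\qquad∎$$

## Appendix B. The proof of the properties of the component matrices

A standard Gaussian matrix with $J$ rows and at most $J$ columns has norm at most $3\sqrt J$ with probability at least $1-e^{-cJ}$, for large $J$. Sample $F$ and $B$ as standard Gaussian matrices divided by $3\sqrt{q\Delta}$ and $3\sqrt{m_0}$, respectively.

We apply Lemma 6 four times. Its fixed data will depend only on $\varepsilon,p,q$, so the resulting constants do not depend on $t$ or $\Delta$.

**Property 1.** Use the $J=Nn_0$ rows of the Gaussian matrix $H$ that defines $U$, with $p'=1$. Assign $\mathbb K$ to the rows in the blocks of $S$ and $\{0\}$ to the others. Since $n\le(1-\varepsilon/2)J$, the codimensions sum to at least
$$\beta(1-\varepsilon/4)J\ge\beta n+\varepsilon J/4 .$$
The retained rows of $H$ thus have least singular value at least $c\sqrt J$. Together with $\|H\|\le3\sqrt J$, this gives the claim for $U$.

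**Property 2.** Use the $J=\Delta$ blocks of $F$, with $p'=1$ and $\Lambda=3\sqrt q$. Assign $\{0\}$ to the blocks in $I$ and $\mathbb K^q$ to the others. The total codimension exceeds $\beta n_0$ by at least $\beta(\varepsilon q\Delta-1)\ge\Delta$, so (8) applies.

**Property 3.** Use the same blocks, with $p'=q$ and $X=[y_1,\dots,y_q]$. Let $I_e$ be the set of $j$ for which the hypothesis holds at $e$. Let $E_e$ consist of the $q\times q$ matrices whose columns indexed by $I_e$ have rank at most $p$. Its codimension is at least $\beta(q-p)(|I_e|-p)$. Since $2p\le\varepsilon q/2$, the codimensions sum to at least
$$\beta(q-p)\big((\tau+2\varepsilon)q-p\big)\Delta\ge\beta\big(\tau+\tfrac32\varepsilon\big)q^2\Delta\ge\beta n_0q+\Delta .$$
Projecting the relevant columns onto $W_e$ gives $\sum_ed(F_eX,E_e)^2\le q\xi^2$. By (8), $\sigma_{\min}(X)\le3q\xi/c$.

**Property 4.** Use the $J=m_0$ rows of $B$, with $p'=p$ and $X=[w_1,\dots,w_p]$. Let $I_i$ be the set of $j$ for which row $i$ is retained. Let $E_i$ consist of the $z\in\mathbb K^p$ for which the vectors
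$$(1,z_j,|z_j|^2)\in\mathbb R^{\beta+2},\qquad j\in I_i,$$
fail to span $\mathbb R^{\beta+2}$. This is an algebraic cone that does not depend on $o$ or $b$.

A unit linear relation among these coordinates has at most three real parameters, and it confines each $z_j$ to a set of codimension at least one. Hence $\operatorname{codim}E_i\ge|I_i|-3$. Since $\beta q\Delta\le\tau(m_0+1)$ and $p\varepsilon\ge4$, for large $\Delta$ the codimensions sum to at least
$$p(\tau+\varepsilon)m_0-3m_0\ge\beta q\Delta p+m_0/2 .$$
Points with $|z_j+o_i|=b_i$ satisfy a common relation of this kind. Moving the retained entries of $BX$ onto these circles, or pairs of points in the real case, gives $\sum_id((BX)_i,E_i)^2\le p\xi^2$. By (8), $\sigma_{\min}(X)\le3\sqrt p\,\xi/c$.

For sufficiently large $\Delta$, Properties 2–4 and the bounds $\|F\|,\|B\|\le1$ hold together with positive probability. We fix one such pair $F,B$ for all $n$. ∎
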